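# The Randomized-Code Capacity of Exact Reconstruction from a Constant Fraction of Insertions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tradeoff between code rate and number of traces in Levenshtein's reconstruction problem. A $q$-ary codeword of length $n$ is sent, and an adversary delivers $q^{\nu n}$ distinct traces, each formed by $\tau n$ insertions. For randomized codes, whose codebook is hidden from the adversary, we give an exact formula for the largest rate at which the codeword can be reconstructed. The formula holds for every $\tau$ in the binary case, and for every $\tau<1$ over all alphabets. It shows that binary codes with enough traces keep a positive rate for all $\tau<2$, twice the limit for one trace. The proof rests on a sharp inequality between the size of a set of sequences and the weight of its common subsequences. For sufficiently small $\tau$, we show that deterministic codes attain the same rate with zero error and lists of bounded size.

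## I. Introduction

This paper addresses the following question. A codeword of length $n$ suffers $\tau n$ insertions, and the decoder receives $q^{\nu n}$ distinct corrupted copies, or traces, chosen by an adversary. How large can the code rate be if the codeword is to be reconstructed exactly?

Our main result answers this question for randomized codes, when $q=2$ or $\tau<1$. With logarithms to base $q$, the capacity is

$$\Phi_q(\tau,\nu)=\min\{P(\alpha,\beta):\ \alpha,\beta\ge0,\ Q(\alpha,\beta)\ge\nu\},\tag{1}$$

where

$$P(\alpha,\beta)=\sup_{\lambda\ge0}\big\{\log(1+q\lambda)-\alpha\log(1+\lambda)-\beta\log(1+2\lambda)\big\},$$

$$Q(\alpha,\beta)=\inf_{c\ge0}\Big\{(1+\tau)\log(q+c)-\alpha\log(1+c)-\beta\log\tfrac{(1+c)(2+c)}{2}\Big\}.$$

For $\tau\le(q-1)/(2q+1)$, this simplifies to

$$(1+\delta)\Big(1-H_q\big(\tfrac{\delta}{1+\delta}\big)\Big),\qquad\text{where}\quad(1+\tau)H_q\big(\tfrac{\tau-\delta}{1+\tau}\big)=\nu .\tag{2}$$

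Here $H_q$ is the $q$-ary entropy function. In words, having as many traces as there are sequences in an insertion ball of radius $(\tau-\delta)n$ cancels exactly $(\tau-\delta)n$ insertions. At higher noise the adversary gains from a second kind of attack, measured by $\beta$, and (2) can fail.

Levenshtein [1], [2] introduced the reconstruction problem and found the number of traces needed for uncoded sequences. Sala, Gabrys, Schoeny, and Dolecek [3] found the worst-case number for insertion-correcting codes of any given minimum distance. They drew attention to the tradeoff between rate and number of traces, and asked for codes that need fewer traces than their bound. Later work has concentrated on a fixed number of errors. It includes the asymptotic solution for deletions [4], codes designed for a prescribed number of traces [5], [6], and list sizes for particular numbers of traces [7]. With a fixed number of errors, the best rate tends to 1, so these results do not describe the tradeoff at the level of rates.

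For a linear number of insertions, the closest work concerns list decoding from one trace. Haeupler, Shahrasbi, and Sudan [8] proved the upper bound given by (2) at $\nu=0$. Con, Doron, and Ribeiro [9] recently showed that binary codes drawn from a Markov chain attain it. We use their codeword distribution, extended to $q$ symbols. Their analysis bounds the probability that a random codeword fits one received sequence. Our task is to bound the probability that it fits every member of an arbitrary, exponentially large set.

We also consider deterministic codes against an adversary who knows the code. For sufficiently small $\tau$, we prove that (2) is the capacity for zero-error reconstruction with bounded lists. The threshold on $\tau$ given by this proof is extremely small, and our codes are not explicit. We do not determine the best rate for zero-error *unique* reconstruction, which for one trace is the classical open problem on insertion/deletion-correcting codes.

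Section II sets up the problem. Section III proves (1) and derives its corollaries. Section IV treats deterministic codes, and Section V applies them to probabilistic channels and short keys. Section VI concludes, and two analytic lemmas are proved in the appendix.

## II. Preliminaries

### A. Problem setup

Let $\mathbb F_q=\{0,\dots,q-1\}$ with $q\ge2$. Let $I_t(X)$ be the set of sequences formed from $X\in\mathbb F_q^n$ by $t$ insertions. Its size is $\sum_{i\le t}\binom{n+t}{i}(q-1)^i$ for every $X$ (see [2]). Throughout,

$$t=\lfloor\tau n\rfloor,\qquad m=n+t,\qquad N=\lceil q^{\nu n}\rceil,$$

with $\tau>0$ and

$$0\le\nu<\nu_{\max}:=(1+\tau)H_q\big(\min\{\tfrac{\tau}{1+\tau},1-\tfrac1q\}\big).$$

Since $|I_t(X)|=q^{\nu_{\max}n+o(n)}$, this ensures that $N$ distinct traces exist.

A *channel* is any rule, possibly random, that maps each $X\in\mathbb F_q^n$ to a set $B\subseteq I_t(X)$ of size $N$. A *randomized code* is a random codebook known to the encoder and decoder, as in the theory of arbitrarily varying channels [10]. The channel sees the transmitted sequence but not the rest of the codebook.

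A rate $R$ is achievable if there are randomized codes with $\lceil q^{Rn}\rceil$ messages whose error probability tends to zero, uniformly over messages and channels. The *capacity* $C_q(\tau,\nu)$ is the supremum of the achievable rates.

### B. Notation

We write $Y\preceq W$ if $Y$ is a subsequence of $W$. For a nonempty set $B$, let $D(B)$ be the set of common subsequences of its members, of all lengths including zero. For a set $A$ and a symbol $a$, let $A^a$ be the set of members of $A$ that begin with $a$. The substring of $W$ in positions $i+1,\dots,j$ is $W(i,j]$, where positions out of range are omitted.

For $\lambda>0$, a sequence $Y$ with $\rho$ runs has *weight*

$$w(Y)=\lambda^{\rho}(1+\lambda)^{|Y|-\rho}.$$

The empty sequence has weight 1, and the weight of a set is the sum of the weights of its members. Let $\mu$ be the distribution on $\mathbb F_q^n$ proportional to $w$. It is the Markov chain that starts uniformly, repeats the last symbol with probability $(1+\lambda)/(1+q\lambda)$, and otherwise moves to a uniformly chosen different symbol.

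### C. Basic Claims

The first claim is immediate from the definition of $w$.

**Claim 1.**

1. We have $w(aY)=(1+\lambda)w(Y)$ if $Y$ begins with $a$, and $w(aY)=\lambda w(Y)$ otherwise.
2. For $n\ge1$, $w(\mathbb F_q^n)=q\lambda(1+q\lambda)^{n-1}$. The sequences of length at most $n$ have total weight $(1+q\lambda)^n$.
3. If $\lambda\ge1$, then $w(YY')\le2w(Y)w(Y')$.

**Claim 2.** The function $P$ is convex, and is finite exactly when $\alpha+\beta\ge1$. The function $Q$ is concave, and is finite exactly when $\alpha+2\beta\le1+\tau$. For $1\le\alpha\le q$ and for $0\le\alpha\le1+\tau$, respectively,

$$P(\alpha,0)=\alpha\big(1-H_q(1-\tfrac1\alpha)\big),\qquad Q(\alpha,0)=(1+\tau)H_q\big(\min\{1-\tfrac{\alpha}{1+\tau},1-\tfrac1q\}\big).$$

Some $\alpha_0\in(1,1+\tau)$ satisfies $Q(\alpha_0,0)>\nu$, and the minimum in (1) is attained.

*Proof:* The functions $P$ and $Q$ are a supremum and an infimum of affine functions. The finiteness conditions follow by letting $\lambda,c\to\infty$. For $\beta=0$, the stationary points are

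$$\lambda=\frac{q-\alpha}{q(\alpha-1)},\qquad c=\frac{q\alpha-1-\tau}{1+\tau-\alpha}.\tag{3}$$

Substitution gives the two formulas, with $c=0$ used when the second expression is negative. Since $Q(1,0)=\nu_{\max}>\nu$, continuity gives $\alpha_0$. Finally, $P$ is lower semicontinuous and the feasible set in (1) is compact. ∎

## III. The Capacity Formula

**Theorem 3.** For all $q\ge2$, $\tau>0$, and $0\le\nu<\nu_{\max}$, we have $C_q(\tau,\nu)\le\Phi_q(\tau,\nu)$. If $q=2$ or $\tau<1$, then

$$C_q(\tau,\nu)=\Phi_q(\tau,\nu).$$

The decoder that attains this rate never outputs a wrong message. With probability tending to 1, the transmitted codeword is the only one consistent with the traces.

The variables in (1) describe the optimal attack. The adversary hides the codeword in a template made of $\alpha n$ single symbols and $\beta n$ unordered pairs of symbols, and delivers sequences that contain the template. The function $Q$ measures how many traces the template supplies, and $P$ measures how much it reveals. Over two symbols, a pair acts as an erasure.

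### A. Proof

The proof has three parts. We first bound the weight of $D(B)$ in terms of $|B|$, which gives a family of achievable rates. We then analyze the template attack. Finally, we show that the two bounds meet.

Call a triple $(\lambda,c,\theta)$ of positive numbers *admissible* if

$$\Big(\frac{1+k\lambda}{1+(k-1)\lambda}\Big)^{\theta}\le1+\frac ck\qquad\text{for }k=1,\dots,q.\tag{4}$$

**Lemma 4.** If $(\lambda,c,\theta)$ is admissible, then for every $m\ge0$ and every nonempty $B\subseteq\mathbb F_q^m$,

$$|B|\cdot w(D(B))^{\theta}\le(q+c)^m.$$

*Proof:* We use induction on $m$, splitting by first symbol as in [2], [3]. Let $A=D(B)$. If $A$ contains only the empty sequence, the claim follows from $|B|\le q^m$. This covers $m=0$.

Otherwise, let

$$E=\{Y: aY\in A\text{ for some symbol }a\}.$$

Then $E\subseteq A$, and $E$ contains the empty sequence. Put $e=w(E)$ and $d_a=w(A^a)-w(E^a)\ge0$, so that $w(A)=e+\sum_ad_a$. Since $A^a\subseteq aE$, Claim 1 gives $w(A^a)\le\lambda e+w(E^a)$. Therefore

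$$0\le d_a\le\lambda e\qquad\text{for every }a.\tag{5}$$

Let $B_a=\{W:aW\in B\}$, and take $W\in B_a$. If $a'Y\preceq aW$ for some symbol $a'$, then $Y\preceq W$. Also, a subsequence of $aW$ that does not begin with $a$ is a subsequence of $W$. So whenever $B_a$ is nonempty, $D(B_a)$ contains $E\cup(A\setminus A^a)$, which has weight $w(A)-d_a$. Set $v_a=d_a/w(A)$. The induction hypothesis gives

$$|B|=\sum_a|B_a|\le(q+c)^{m-1}\,w(A)^{-\theta}\sum_a(1-v_a)^{-\theta}.$$

It remains to show that the last sum is at most $q+c$.

By (5), the vector $(d_a/(\lambda e))_a$ lies in the unit cube. Write it as a convex combination $\sum_\Gamma p_\Gamma\mathbf 1_\Gamma$ of indicator vectors of sets $\Gamma\subseteq\mathbb F_q$. The numbers $p'_\Gamma=p_\Gamma(1+|\Gamma|\lambda)e/w(A)$ also sum to 1, and

$$v=\sum_\Gamma p'_\Gamma\,\frac{\lambda}{1+|\Gamma|\lambda}\,\mathbf 1_\Gamma .$$

The function $\sum_a(1-v_a)^{-\theta}$ is convex, so it suffices to bound it at the points $\frac{\lambda}{1+|\Gamma|\lambda}\mathbf 1_\Gamma$. For empty $\Gamma$ its value is $q$. For $|\Gamma|=k\ge1$ its value is

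$$q-k+k\Big(\frac{1+k\lambda}{1+(k-1)\lambda}\Big)^\theta,$$

which is at most $q+c$ by (4). ∎

**Lemma 5.** For every admissible triple,

$$C_q(\tau,\nu)\ge R(\lambda,c,\theta):=\log(1+q\lambda)-\frac{(1+\tau)\log(q+c)-\nu}{\theta}.$$

*Proof:* By Lemma 4 and Claim 1, every $B\subseteq\mathbb F_q^m$ of size $N$ satisfies

$$\mu\big(D(B)\cap\mathbb F_q^n\big)\le\frac{1+q\lambda}{q\lambda}\,q^{-nR(\lambda,c,\theta)}.$$

Draw the codewords independently from $\mu$. The decoder outputs a message if it is the only one whose codeword lies in $D(B)$, and otherwise declares failure. Given the transmitted codeword and $B$, the other codewords are still distributed according to $\mu$. By a union bound, failure has vanishing probability at every rate below $R(\lambda,c,\theta)$. ∎

The converse extends the averaging argument of [8] from random sequences to random templates. We use Cramér's theorem in the following form [11, Theorems 2.2.3 and 2.3.6]. Let $S_n$ be a sum of $\lfloor\alpha n\rfloor$ and $\lfloor\beta n\rfloor$ independent copies of two Bernoulli or geometric variables. If $x$ is interior to the limiting range of $S_n/n$, then the optimized Chernoff bounds on $\Pr[S_n\ge xn]$ and $\Pr[S_n\le xn]$ are tight up to a factor $q^{o(n)}$.

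**Lemma 6.** Let $R>\Phi_q(\tau,\nu)$. There is a channel on which every code of rate $R$, with any decoder, has exponentially small average probability of success. Moreover, for every code of rate $R$, some set of $N$ traces is consistent with exponentially many codewords.

*Proof:* Move a minimizer of (1) slightly toward the point $(\alpha_0,0)$ of Claim 2. By convexity and concavity, this gives $(\alpha,\beta)$ with

$$\alpha+\beta>1,\qquad\alpha+2\beta<1+\tau,\qquad Q(\alpha,\beta)>\nu,\qquad P(\alpha,\beta)<R.$$

A *template* $Z=(\Gamma_1,\Gamma_2,\dots)$ consists of $\lfloor\alpha n\rfloor$ one-element subsets of $\mathbb F_q$ followed by $\lfloor\beta n\rfloor$ two-element subsets. Let $A(Z)$ be the set of sequences formed by choosing $n$ of these subsets, in order, and one symbol from each. Let $B(Z)$ be the set of sequences of length $m$ that can be cut into consecutive pieces, the $i$th of which contains all the symbols of $\Gamma_i$. Clearly $A(Z)\subseteq D(B(Z))$.

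We first count $B(Z)$. In a uniformly random sequence, the time needed to complete the pieces one after another is a sum $T$ of independent geometric variables. A single symbol contributes one variable with success probability $1/q$. A pair contributes one with probability $2/q$ and one with probability $1/q$. If $G$ is geometric with success probability $k/q$, then

$$\mathbb E\big[(q/(q+c))^G\big]=\frac{k}{k+c}.$$

Hence $|B(Z)|=q^m\Pr[T\le m]=q^{nQ(\alpha,\beta)+o(n)}$. This does not depend on $Z$, and exceeds $N$ for large $n$.

Now let $Z$ be uniformly random, and embed a fixed $X$ greedily. The set $\Gamma_i$ contains the next unmatched symbol with probability $|\Gamma_i|/q$, whatever happened before. A Bernoulli variable $J$ with mean $k/q$ satisfies $\mathbb E[(1+q\lambda)^J]=1+k\lambda$. Hence

$$\pi:=\Pr[X\in A(Z)]=q^{-nP(\alpha,\beta)+o(n)},$$

and $\pi$ does not depend on $X$.

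On input $X$, the channel draws $Z$ conditioned on $X\in A(Z)$ and outputs the first $N$ members of $B(Z)$ in lexicographic order. Then $\Pr[Z\mid X]\le\Pr[Z]/\pi$, and the output is a function of $Z$. For any codebook with $M$ messages, the average probability of success is therefore at most $1/(\pi M)$. Also, by averaging, some $A(Z)$ contains at least $\pi M$ codewords. Since $\pi M$ grows exponentially, both statements follow. ∎

The next two lemmas are proved in the appendix.

**Lemma 7.** Let $\lambda,c>0$ and $\theta=\log(1+c)/\log(1+\lambda)$. The triple $(\lambda,c,\theta)$ is admissible in each of the following cases:

1. $\lambda\ge2$;
2. $c\ge1$, and (4) holds for $k=2$.

**Lemma 8.** Suppose that $q=2$ or $\tau<1$, and that $\Phi_q(\tau,\nu)>0$. Then there are admissible triples with $R(\lambda,c,\theta)$ arbitrarily close to $\Phi_q(\tau,\nu)$.

*Proof of Theorem 3:* Lemma 6 gives the upper bound. Lemmas 5 and 8 give the lower bound, which is trivial when $\Phi_q(\tau,\nu)=0$. ∎

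### B. Corollaries

Let $\delta\in(0,\tau]$ be the unique solution of the equation in (2) with $(\tau-\delta)/(1+\tau)<1-1/q$.

**Corollary 9 (Moderate noise).** For any $q$ and $\tau$, if $\delta\le(q-1)/(2q+1)$, then

$$C_q(\tau,\nu)=(1+\delta)\Big(1-H_q\big(\tfrac{\delta}{1+\delta}\big)\Big).$$

In particular, this holds for all $\nu$ when $\tau\le1/5$ in the binary case, and when $\tau\le1/3$ for $q=4$.

*Proof:* Let $\alpha=1+\delta$. By Claim 2, $Q(\alpha,0)=\nu$, so the capacity is at most $P(\alpha,0)$, which is the stated value.

For $\nu>0$, take $\lambda$ and $c$ from (3), and let $\theta=\log(1+c)/\log(1+\lambda)$. The hypothesis says that $\lambda\ge2$, so the triple is admissible by Lemma 7. Since $(1+\tau)\log(q+c)-\nu=\alpha\log(1+c)$, we get $R(\lambda,c,\theta)=P(\alpha,0)$. For $\nu=0$, use the same $\lambda$ and let $c\to\infty$. ∎

With one trace, binary codes of positive rate require $\tau<1$. More traces move this threshold as follows.

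**Corollary 10 (Binary threshold).** We have $C_2(\tau,\nu)>0$ if and only if either $\tau<1$, or $1\le\tau<2$ and $\nu>1+\tau H_2(1/\tau)$.

*Proof:* For $q=2$, the expression defining $P$ is concave in $\log(1+2\lambda)$ and vanishes at $\lambda=0$. Its derivative there shows that $P(\alpha,\beta)=0$ exactly when $\alpha+2\beta\ge2$.

Since $(2+c)/2\le1+c$, every such pair has $Q(\alpha,\beta)\le Q(0,\beta+\alpha/2)\le Q(0,1)$. So the capacity is zero exactly when $Q(0,1)\ge\nu$. Finally,

$$Q(0,1)=1+\inf_{c\ge0}\{\tau\log(2+c)-\log(1+c)\}.$$

This equals $-\infty$ for $\tau<1$, equals $1+\tau H_2(1/\tau)$ for $1\le\tau\le2$, and equals $1+\tau=\nu_{\max}$ for $\tau\ge2$. ∎

For example, at $q=2$ and $\tau=\nu=1$, the capacity is zero, while (2) is about $0.02$. Thus the variable $\beta$ in (1) is needed.

## IV. Reconstruction with Deterministic Codes

We now let the adversary know the code and require zero error. A code is *$L$-reconstructible* if any $N$ distinct sequences of length $m$ have at most $L$ codewords as common subsequences.

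Lemma 5 does not produce such codes. There are doubly exponentially many sets $B$, which is too many for a union bound. The obstacle is real: if $\tau>q-1$, then any $L+1$ sequences have $(1-o(1))q^m$ common supersequences, so no fixed $L$ allows positive rate. At low noise, however, nothing is lost.

**Theorem 11.** For every $q$ there is $\tau_0>0$ with the following property. Let $\tau\le\tau_0$ and $0<\nu<\nu_{\max}$, and let $C=C_q(\tau,\nu)$, which is given by (2). For every $R<C$ there is an $L$ such that $L$-reconstructible codes of rate at least $R$ exist for all large $n$. For $R>C$, the list size must be exponential in $n$.

The last statement is Lemma 6. For the rest, we show that a typical codeword lies at nearly the same place in all the traces, except in stretches crowded with insertions. We then apply Lemma 4 to short windows, for which there are few possibilities.

Take $\lambda,c,\theta$ as in the proof of Corollary 9. By (3), both $\lambda$ and $c$ are at least $(q-1-\tau)/(q\tau)$. Also $q^{1/\theta}=(1+\lambda)^{1/\log(1+c)}$. So we may choose $\tau_0$ such that

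$$\lambda\ge2\qquad\text{and}\qquad2q^{1/\theta}\le(1+\lambda)^{1/4800}.\tag{6}$$

The value $\tau_0=q^{-10000}$ suffices. We have not tried to optimize it.

Fix a large integer $u$. A position $i\in\{0,\dots,n\}$ is an *echo* of $X$ if, for some $\ell\ge u$, the substrings $X(i-\ell,i]$ and $X(i,i+\ell]$ have a common subsequence of length at least $0.99\ell$. Call $X$ *regular* if it has at most $8(n+1)(3/4)^u$ echoes. This is a weak form of the synchronization property of Haeupler and Shahrasbi [12].

Under $\mu$, each symbol has conditional probability at most $2/3$ given the past. A union bound over the matched positions shows that $i$ is an echo with probability at most

$$\sum_{\ell\ge u}\big(2^{2H_2(0.01)}(2/3)^{0.99}\big)^\ell\le4(3/4)^u.$$

By Markov's inequality, the regular sequences have $\mu$-measure at least $1/2$.

**Lemma 12.** For every $\varepsilon>0$ there are $u$ and $\kappa$ such that, for all large $n$, there is a family of at most $q^{\kappa n}$ subsets of $\mathbb F_q^n$, called *containers*, with two properties:

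1. each container has $\mu$-measure at most $q^{-(C-\varepsilon)n}$;
2. for every $B\subseteq\mathbb F_q^m$ with $|B|\ge N$, one container includes all the regular sequences of length $n$ in $D(B)$.

*Proof:* Put $\gamma=1/400$. We write $o_u(1)$ for quantities that tend to zero as $u\to\infty$, uniformly over $B$, $X$, and $n$ large in terms of $u$. We may append fewer than $u$ zeros to every trace so that $u$ divides $m$. This changes the bounds below by a constant factor. The multiples of $u$ in $[0,m]$ are called *grid points*.

*Step 1: refining $B$.* A grid point $j$ is *pinned* in a set of traces if the following holds. For all $W,W'$ in the set and every positive multiple $\ell$ of $u$, the substrings $W(j-\ell,j]$ and $W'(j,j+\ell]$ have no common subsequence of length at least $(1-2\gamma)\ell$. A point pinned in a set is pinned in all its subsets.

Choose a nonempty $B'\subseteq B$ that maximizes

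$$\log|B'|+\sqrt u\cdot\#\{\text{grid points pinned in }B'\}.$$

Comparison with $B$ gives $|B'|\ge|B|\,q^{-o_u(1)m}$.

Fix a regular $X\in D(B)$ of length $n$. Let $p_W(j)$ be the length of the longest prefix of $X$ that is a subsequence of $W(0,j]$. Then $X(p_W(i),p_W(j)]\preceq W(i,j]$ for $i\le j$. Let $p^-(j)$ and $p^+(j)$ be the minimum and maximum of $p_W(j)$ over $W\in B'$.

By the pigeonhole principle, there is $B''\subseteq B'$, of size at least $|B'|(u+1)^{-m/u}$, whose members all have the same values $p_W(j)=p(j)$ on the grid. By the choice of $B'$, at most $(m/u)\log(u+1)/\sqrt u$ points are pinned in $B''$ but not in $B'$.

The three functions $j-p^-(j)$, $j-p(j)$, and $j-p^+(j)$ are nondecreasing on the grid. Let $\Lambda$ be their sum. Call $j$ *calm* if $|\Lambda(j')-\Lambda(j)|\le\gamma|j'-j|$ for every grid point $j'$. The same bound then holds for each of the three functions. Call $j$ *good* if it is calm and pinned in $B'$.

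*Step 2: all but $o_u(1)m/u$ calm points are good.* Suppose that $j$ is calm but not pinned in $B''$, as witnessed by $W,W',\ell$. The greedy embeddings of $X$ use all but at most $\gamma\ell$ positions of $W(j-\ell,j]$, and all but at most $\gamma\ell$ positions of $W'(j,j+\ell]$. Discard the unused positions from the common subsequence. What remains is a common subsequence of $X(p(j)-\ell,p(j)]$ and $X(p(j),p(j)+\ell]$ of length at least $(1-4\gamma)\ell=0.99\ell$. So $p(j)$ is an echo.

Distinct calm points have distinct values of $p$. Hence at most $8(n+1)(3/4)^u$ calm points fail to be pinned in $B''$. Together with Step 1, this proves the assertion.

*Step 3: at a good point, $p^+(j)-p^-(j)\le400u$.* Suppose that $g=p^+(j)-p^-(j)>0$. Let $\ell$ be the least multiple of $u$ with $(1-\gamma)\ell\ge g$. Choose $W,W'\in B'$ with $p_W(j)=p^+(j)$ and $p_{W'}(j)=p^-(j)$. Since $j$ is calm,

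$$p_W(j-\ell)\le p^+(j)-(1-\gamma)\ell\le p^-(j),$$

$$p_{W'}(j+\ell)\ge p^-(j)+(1-\gamma)\ell\ge p^+(j).$$

If an argument falls outside $[0,m]$, we use $p_W(0)=0$ or $p_{W'}(m)=n$ instead. Thus $X(p^-(j),p^+(j)]$ is a subsequence of both $W(j-\ell,j]$ and $W'(j,j+\ell]$. Since $j$ is pinned,

$$(1-\gamma)(\ell-u)<g<(1-2\gamma)\ell.$$

It follows that $g<\ell<u/\gamma=400u$.

*Step 4: cutting into segments.* Let $j_0=0$. Let $j_i$ be the first good point that is at least $j_{i-1}+u^2$, or $m$ if there is none, and stop on reaching $m$. This gives $r\le m/u^2+1$ segments $I_i=(j_{i-1},j_i]$. Call a segment *long* if $|I_i|>2u^2$, and *short* otherwise. Let $b$ be the total length of the long segments, and put $\Delta_i=\Lambda(j_i)-\Lambda(j_{i-1})$.

Consider an interior grid point $j$ of $I_i$ that is not calm, with witness $j'$. Each endpoint of $I_i$ is calm or is an endpoint of $[0,m]$. So if $j'$ lies beyond an endpoint, that endpoint is also a witness.

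Sweep from left to right. The points with a witness to their right are covered by disjoint intervals $[j,j')$ within the segment, on each of which $\Lambda$ grows by more than $\gamma(j'-j)$. So there are at most $\Delta_i/(\gamma u)$ such points. The same holds on the left.

By construction, a long segment has at least $|I_i|/(2u)$ interior grid points that are not good. Step 2 now gives

$$\sum_{\text{long}}\Delta_i\ge\gamma b/4-o_u(1)m.$$

Write $X(p^-(j_{i-1}),p^-(j_i)]=U_iY_i$, where $U_i$ consists of the first $400u$ symbols, or of all of them if there are fewer. Then

$$X=U_1Y_1\cdots U_rY_r.$$

By Step 3, $Y_i\preceq W(j_{i-1},j_i]$ for every $W\in B'$. Step 3 also gives $\Delta_i\le3(|I_i|-|U_iY_i|)+800u$. Since $\gamma/12=1/4800$, we obtain

$$\sum_{\text{long}}|Y_i|\le\Big(1-\frac1{4800}\Big)b+o_u(1)m.\tag{7}$$

*Step 5: the containers.* For an interval $I$ between grid points, let $B'_I$ be the set of restrictions of the members of $B'$ to $I$. The *record* of $B$ consists of one sequence $W^*\in B'$ and the sets $B'_I$ for all $|I|\le2u^2$. There are at most $q^{\kappa n}$ records, for some $\kappa=\kappa(u)$.

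The container of a record consists of all length-$n$ sequences $U_1Y_1\cdots U_rY_r$ for which some partition at grid points into $r\le m/u^2+1$ segments satisfies these conditions:

- $|U_i|\le400u$ for every $i$;
- $Y_i\in D(B'_{I_i})$ for each short segment;
- $Y_i\preceq W^*(j_{i-1},j_i]$ for each long segment, and (7) holds.

Step 4 proves property 2. For property 1, we bound the weight of a container.

There are at most $2^{m/u}$ partitions. By Claim 1, the $U_i$ and the concatenations contribute a factor of at most $(4(1+q\lambda)^{400u})^r=q^{o_u(1)m}$. Since $|B'|\le q^b\prod_{\text{short}}|B'_{I_i}|$, Lemma 4 bounds the contribution of the short segments by

$$\big((q+c)^{m-b}q^b/|B'|\big)^{1/\theta}.$$

The long segments allow at most $2^b$ choices of the $Y_i$, each of weight at most $(1+\lambda)^{\sum_{\text{long}}|Y_i|}$. Now use (7) and $(q+c)^{1/\theta}\ge1+\lambda$. Each partition contributes at most

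$$q^{o_u(1)m}\Big(\frac{(q+c)^m}{|B|}\Big)^{1/\theta}\Big[2q^{1/\theta}(1+\lambda)^{-1/4800}\Big]^b.$$

The bracket is at most 1 by (6). Sum over partitions, divide by $w(\mathbb F_q^n)$, and recall that $R(\lambda,c,\theta)=C$. Property 1 follows for large $u$. ∎

*Proof of Theorem 11:* Choose $\varepsilon>0$ with $C-2\varepsilon>\max\{R,0\}$. Draw $M=\lceil q^{(C-2\varepsilon)n}\rceil$ sequences independently from $\mu$ conditioned on regularity. The probability that some container receives $L+1$ of them is at most

$$q^{\kappa n}\big(4q^{-\varepsilon n}\big)^{L+1},$$

which tends to zero if $L\ge\kappa/\varepsilon$. Fix an outcome in which no container does so.

The resulting code is $L$-reconstructible by Lemma 12. Every regular sequence lies in some container, so no sequence was drawn more than $L$ times. The code therefore has at least $M/L\ge q^{Rn}$ distinct codewords for large $n$. ∎

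## V. Other Channels and Applications

### A. Probabilistic Channels

When the traces are random, the decoder does not need exponentially many of them. The parameter $\nu$ then measures the min-entropy of the noise.

**Corollary 13.** Take a code from Theorem 11, so that $\tau\le\tau_0$, and let $\eta>0$. Suppose that the traces are drawn independently from any distribution on $I_t(X)$ that gives each sequence probability at most $q^{-(\nu+\eta)n}$. Then $\lceil(L+2)/\eta\rceil$ traces leave at most $L$ consistent codewords, with probability at least $1-q^{-n}$.

*Proof:* Any $L+1$ codewords have at most $q^{\nu n}$ common supersequences of length $m$. So they are all consistent with a given trace with probability at most $q^{-\eta n}$. Take a union bound over at most $q^{(L+1)n}$ sets of codewords. ∎

At rates above $C_q(\tau,\nu)$, no number of traces suffices for all distributions of min-entropy $\nu n$. This follows by sampling uniformly from the $N$ sequences output in Lemma 6.

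### B. Short Keys

For $\tau\le\tau_0$ and $\nu>0$, exact reconstruction at capacity needs only $O(\log n)$ shared random bits. We apply the standard method of [13], [14] to the codes of Theorem 11.

Let $p$ be a prime between $n^2$ and $2n^2$. Write the message as $(a_1,\dots,a_h)\in(\mathbb Z/p\mathbb Z)^h$, with $h\le n$. Using a uniform secret key $(y,z)$, append the tag $z+\sum_ia_iy^i$ and encode the result.

The transmitted codeword is independent of $y$, and hence so is the decoder's list. Each incorrect entry has a valid tag with probability at most $h/p\le1/n$. The message is therefore identified with probability at least $1-L/n$, at a vanishing cost in rate.

## VI. Conclusion

We determined the capacity of exact reconstruction from insertions with randomized codes, for all binary parameters and for every alphabet when $\tau<1$. For small $\tau$, the same rate is the zero-error capacity of deterministic codes with bounded lists.

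Two questions remain. For $q\ge3$ and $\tau\ge1$, outside the range of Corollary 9, we have only the bounds of Lemmas 5 and 6. Templates can also use sets of three or more symbols, and it is natural to ask whether they always give the optimal attack. It would also be interesting to find the largest $\tau_0$ in Theorem 11, which lies between our very small constant and $q-1$ in the binary case.

## VII. Appendix

### A. Proof of Lemma 7

Put $s=1/\lambda$ and

$$f(x)=\ln\Big(1+\frac cx\Big)-\theta\ln\frac{x+s}{x-1+s},\qquad x\ge1.$$

Condition (4) says that $f(k)\ge0$. We have $f(1)=0$, and $f(x)\to0$ as $x\to\infty$.

*Case 1.* Here $s\le1/2$. Bernoulli's inequality gives $1+c/k\ge(1+c)^{1/k}=(1+\lambda)^{\theta/k}$. So it suffices to show that

$$\ln\frac{1+s}{s}-k\ln\frac{k+s}{k-1+s}=(k-1)\int_{s-1}^{s}\frac{-x\,dx}{(1+x)(k+x)}$$

is nonnegative. The integral over $[-s,s]$ is positive, since the denominator is smaller at $-x$ than at $x$ for $x>0$. The integrand is positive on the remaining interval $[s-1,-s]$.

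*Case 2.* Here $c\ge1$ and $f(2)\ge0$. The derivative $f'(x)$ has the sign of

$$g(x)=\theta x(x+c)-c(x+s)(x+s-1).$$

We claim that $\theta\le c$. If $\lambda\ge1$, then $\theta\le\log_2(1+c)\le c$. Suppose instead that $\lambda<1$ and $\theta>c$. Then $g$ is a strictly convex quadratic with $g(0)<0$, so on $(0,\infty)$ it is first negative and then positive. Since $f$ vanishes at 1 and at infinity, this forces $f(2)<0$, a contradiction.

Thus $g$ is concave, and the set where $g\ge0$ is an interval. By the mean value theorem, this interval meets $(1,2)$. On $[2,\infty)$, therefore, $f$ is first nondecreasing and then decreasing, where either part may be absent. Hence $f\ge\min\{f(2),0\}=0$ there. ∎

### B. Proof of Lemma 8

For $K>1$, define $P_K$ and $Q_K$ by restricting $\lambda$ and $c$ to $[1/K,K]$. These functions are continuous, and $P_K\uparrow P$ and $Q_K\downarrow Q$ as $K\to\infty$. Let $(\alpha_K,\beta_K)$ minimize $P_K$ subject to $\alpha,\beta\ge0$ and $Q_K\ge\nu$, and let $\Phi_K$ be the minimum. Then $\Phi_K\le\Phi_q(\tau,\nu)$.

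Taking $c=1$ shows that the feasible sets are uniformly bounded. Pass to a subsequence along which $(\alpha_K,\beta_K)\to(\alpha,\beta)$. For each fixed $J$, monotonicity and continuity give $Q_J(\alpha,\beta)\ge\nu$ and $P_J(\alpha,\beta)\le\liminf\Phi_K$. Letting $J\to\infty$ shows that $(\alpha,\beta)$ minimizes (1) and that $\Phi_K\to\Phi_q(\tau,\nu)$.

Next, $\alpha>0$. Indeed, Claim 2 gives $\alpha+\beta\ge1$ and $\alpha+2\beta\le1+\tau$, so $\alpha\ge1-\tau$. This settles the case $\tau<1$. If $q=2$ and $\alpha=0$, then $\beta\ge1$ and $P(\alpha,\beta)=0$, contrary to hypothesis.

Fix a large $K$ in the subsequence, so that $\alpha_K>0$. For $k=1,2$, the function $\log(1+k\lambda)$ is convex in $\log(1+q\lambda)$, and $\log(k+c)$ is concave in $\log(q+c)$. Both statements are strict for $k=1$. So the optimizers $\lambda$ and $c$ at $(\alpha_K,\beta_K)$ are unique.

A maximum or minimum over a compact, continuous family of affine functions is differentiable wherever the optimizer is unique, and its gradient is that of the active function [15]. The gradients of $P_K$ and $Q_K$ are therefore $-(a_1,a_2)$ and $-(b_1,b_2)$, where

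$$a_k=\log(1+k\lambda),\qquad b_1=\log(1+c),\qquad b_2=\log\tfrac{(1+c)(2+c)}2.$$

Since $a_1>0$, the constraint is tight: $Q_K(\alpha_K,\beta_K)=\nu$.

If $a_2/a_1>b_2/b_1$, choose $s$ strictly between these ratios. Moving in the direction $(-s,1)$ then lowers $P_K$ and raises $Q_K$, which is impossible. If $a_2/a_1<b_2/b_1$ and $\beta_K>0$, the direction $(s,-1)$ gives the same contradiction. With $\theta=b_1/a_1$, we conclude that $\theta a_2\le b_2$, with equality if $\beta_K>0$. Hence (4) holds for $k=1,2$, and

$$\Phi_K=\log(1+q\lambda)-\frac{\alpha_Kb_1+\beta_Kb_2}{\theta}=R(\lambda,c,\theta).$$

This completes the proof for $q=2$.

For $q\ge3$ and $\tau<1$, Lemma 7 shows that it suffices to prove $c\ge1$. If $c<1$, then $c<K$, so the expression minimized in $Q_K$ has nonnegative derivative at $c$. This gives

$$1+\tau\ge(\alpha_K+\beta_K)\frac{q+c}{1+c}\ge2(\alpha_K+\beta_K).$$

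That is impossible for large $K$, because $\tau<1$ and $\alpha+\beta\ge1$. ∎
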